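# APPROXIMATION SCHEMES AND THRESHOLDS FOR REOPTIMIZATION OF SET COVERING PROBLEMS WITH SMALL SETS

Claude

*Autonomous unpublished manuscript*

UDC 519.854

**Abstract.** *An optimal solution of a weighted set covering problem with $n$ sets is given, and the memberships of $p$ elements then change. Every set contains at most $d\ge2$ unchanged elements. For every integer $k\ge1$, we obtain the ratio $1+1/k+\varepsilon$ in polynomial time if $pd^{2k-2}=O(\log n)$ and elements are only removed from sets, or if $pd^{2k-1}=O(\log n)$ and the changes are arbitrary. For bounded $d$ and $p=O(\log n)$, this is a polynomial time approximation scheme. Under the satisfiability hypothesis, these ratios are optimal up to $\varepsilon$ when $d$ is a positive power and $p$ a nonnegative power of $\log n$.*

**Keywords:** *reoptimization, weighted set covering, approximation scheme, approximation threshold.*

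An NP-hard problem often has to be solved again after a small change in its data. Reoptimization [1] asks how much the approximation ratio can be improved when an optimal solution of the earlier instance is available.

The following results are known for weighted set covering with $m$ elements. Mikhailyuk [2] stated the ratio $2-1/(\ln m+1)$ for the insertion or removal of any number $p<m$ of elements of one set. Bilò, Widmayer, and Zych [3, 4] gave a general technique for constantly many changes. For removal, it turns a $\rho$-approximation algorithm into a reoptimization algorithm with ratio $2-1/\rho$. One can use the greedy algorithm [5] or its refinements [6, 7] here. However, for sets of size $d$ we have $\rho\ge\ln d-O(\ln\ln d)$ unless $P=NP$ [8], so this bound is close to 2 for large $d$ with any subroutine.

Jansen, Mömke, and Schumacher [9] recently proved hardness results for several modifications. They observed that the unweighted problem has an efficient approximation scheme for sets of bounded size, and asked about the weighted case. For the addition of one new element, with an optimal old solution, they left a gap between $3/2$ and 2.

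We show that, for sets of bounded size, the ratio can be lowered to $1+\varepsilon$ for all four modifications of [2], with up to $O(\log n)$ changed elements. As the sets grow, the best ratio increases in steps. The table gives the infimum of the constant ratios attainable in polynomial time for one changed element and sets of size at most $(\log n)^\alpha$. The upper bounds are unconditional. The lower bounds assume the satisfiability hypothesis (Definition 3).

| Threshold | Removal | Insertion |
|---|---|---|
| no constant ratio | never | $\alpha>1$ |
| $2$ | $\alpha>\frac12$ | $\frac13<\alpha\le1$ |
| $\frac32$ | $\frac14<\alpha\le\frac12$ | $\frac15<\alpha\le\frac13$ |
| $1+\frac1k$, $k\ge2$ | $\frac1{2k}<\alpha\le\frac1{2k-2}$ | $\frac1{2k+1}<\alpha\le\frac1{2k-1}$ |

Some restriction on $p$ and on the set sizes is necessary. Theorem 3 below shows that Theorems 1, 2, and 4 of [2] cannot hold as stated unless $P=NP$. Their proofs assume that insertion cannot decrease the optimum, or that one set repairs all removed elements. The bound of [2] for removing one element is valid. We do not improve it for sets of unrestricted size, where no constant below 2 is attainable unless $P=NP$.

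Our algorithm discards some expensive sets of the old solution and covers the exposed elements exactly. Its analysis uses averaging over layers, as in Baker's method [10]. Bounded exchanges with an old optimum were used by Bilò [11] to obtain approximation schemes for Steiner tree reoptimization. Our lower bound attaches a weighted forest to the covering gadget of Lund and Yannakakis [12]. As in [13], we start from projection games of almost linear size.

## PRELIMINARY INFORMATION ON SET COVERING AND COMPLEXITY ASSUMPTIONS

All algorithms are deterministic, and $\log$ denotes the binary logarithm.

**Definition 1.** Let $A$ be a Boolean $m\times n$ matrix whose columns have positive rational costs $c_1,\dots,c_n$. Rows represent elements, and columns represent sets. A column *covers* the rows in which it has a one. The problem $\Pi(A,c)$ is to find a family $S$ of columns that covers all rows and has minimum cost $c(S)=\sum_{j\in S}c_j$.

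**Definition 2.** A *reoptimization instance with parameters $p\ge1$ and $d\ge2$* consists of two feasible problems $\Pi(A,c)$ and $\Pi(A',c)$ with the same columns, and an optimal solution $S^*$ of the first. The matrices agree on a set $U$ of rows, each has at most $p$ other rows, and every column has at most $d$ ones in $U$. The rows outside $U$ are called *changed*. The task is to approximate $\Pi(A',c)$.

The instance is of *removal type* if $A'$ arises from $A$ by replacing ones by zeros or by adding rows. Every cover of $A'$ is then a cover of $A$. In an instance of *general type*, the changed rows are arbitrary. This includes *insertion*, the replacement of zeros by ones. We put

$$\lambda(k)=\begin{cases}2k-2&\text{for removal type},\\ 2k-1&\text{for general type}.\end{cases}$$

**Definition 3** (see [14, 15]). The *satisfiability hypothesis* (SH) states that there is no $\delta>0$ for which satisfiability of 3-CNF formulas with $M$ clauses can be decided in time $2^{O(M^{1-\delta})}$.

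We do not use the stronger exponential time hypothesis.

**Definition 4.** A *projection game* consists of a bipartite graph with parts $V_1,V_2$, alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$. A labeling assigns a symbol of $\Sigma_i$ to each vertex of $V_i$. It *satisfies* $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$.

The lower bounds rely on two published results.

**Fact 1** ([16], in the form given in [13, Theorem 2.3]). For every fixed $\eta>0$, a 3-CNF formula with $M$ clauses can be transformed in polynomial time into a projection game on a biregular graph with at most $M^{1+o(1)}$ edges. Its degrees and alphabet sizes are bounded in terms of $\eta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction of them.

**Fact 2** [17]. For every $\varepsilon>0$, set covering with unit costs has no polynomial $(1-\varepsilon)\ln m$-approximation algorithm unless $P=NP$.

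## REOPTIMIZATION OF THE SET COVERING PROBLEM AFTER CHANGING SEVERAL ROWS

Fix a reoptimization instance and an optimal solution $S'$ of $\Pi(A',c)$. Put $z=c(S')$ and

$$t_k=p\,(1+d+\dots+d^{\lambda(k)-1}).$$

Thus $t_1=0$ for removal type, $t_1=p$ for general type, and $t_{k+1}=p+dp+d^2t_k$ in both cases.

**LEMMA 1.** There are families $X_0,X_1,\ldots\subseteq S^*$ and $Y_0,Y_1,\ldots\subseteq S'$, with $Y_0=\varnothing$, such that for every $r\ge0$:

(a) $c(S^*\setminus X_r)\le z-c(Y_r)$;

(b) $(S^*\setminus X_r)\cup Y_{r+1}$ covers $A'$;

(c) $|X_r|\le t_{r+1}$.

**Proof.** For each row $i\in U$, choose columns $o(i)\in S^*$ and $\nu(i)\in S'$ that cover it. Choose a family $X^\circ\subseteq S^*$ covering the changed rows of $A$ and a family $Y^\circ\subseteq S'$ covering the changed rows of $A'$, each with at most $p$ columns. Put $X_0=\varnothing$ for removal type and $X_0=X^\circ$ for general type. For $r\ge1$, define

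$$Y_r=Y^\circ\cup\{\nu(i):i\in U,\ o(i)\in X_{r-1}\},$$

$$X_r=X^\circ\cup\{o(i):i\in U,\ \nu(i)\in Y_r\}.$$

We claim that $(S'\setminus Y_r)\cup X_r$ covers the old matrix $A$. A row $i\in U$ is covered by $\nu(i)$ if $\nu(i)\notin Y_r$, and by $o(i)\in X_r$ otherwise. The changed rows are covered by $X^\circ\subseteq X_r$, except when $r=0$ and the instance is of removal type. In that case, $S'$ itself covers $A$.

Since $S^*$ is optimal for $A$, the claim gives $c(S^*)\le z-c(Y_r)+c(X_r)$, which is (a).

For (b), the changed rows of $A'$ are covered by $Y^\circ\subseteq Y_{r+1}$. A row $i\in U$ is covered by $o(i)$ if $o(i)\notin X_r$, and by $\nu(i)\in Y_{r+1}$ otherwise.

Finally, each column covers at most $d$ rows of $U$. Hence $|Y_r|\le p+d|X_{r-1}|$ and $|X_r|\le p+d|Y_r|$, and (c) follows by induction. ∎

The families in Lemma 1 depend on the unknown solution $S'$. The next proof shows that it is enough to find the expensive columns of one family $X_r$.

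**THEOREM 1.** For every integer $k\ge1$ and every $\varepsilon\in(0,1]$, a cover of $A'$ of cost at most $(1+1/k+\varepsilon)z$ can be found in time

$$(36/\varepsilon)^{p\,d^{\lambda(k)}}$$

times a fixed polynomial in the input length. For removal type and arbitrary $d$, the ratio 2 is attained in time $2^p$ times a polynomial.

**Proof.** Put $t=t_k$ and $L=p+\lceil t/\varepsilon\rceil$. Let $H$ consist of the $L$ most expensive columns of $S^*$, or of all its columns if $|S^*|\le L$. For each $X\subseteq H$ with $|X|\le t$, we

— find the set $R$ of rows of $A'$ not covered by $S^*\setminus X$;

— compute a cheapest cover of $R$ in $A'$ and add it to $S^*\setminus X$.

The algorithm returns the cheapest cover obtained.

We first estimate its cost. The differences $c(Y_{r+1})-c(Y_r)$ for $r=0,\dots,k-1$ sum to $c(Y_k)\le z$. Thus, for some $r\le k-1$,

$$c(Y_{r+1})-c(Y_r)\le z/k.\tag{1}$$

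By Lemma 1(c), $|X_r|\le t$. We show that

$$c(X_r\setminus H)\le\varepsilon z.\tag{2}$$

This is clear if $t=0$ or $H=S^*$. Otherwise, $H\setminus X_0$ has at least $t/\varepsilon$ columns. Their total cost is at most $z$ by Lemma 1(a) for $X_0$, so one of them costs at most $\varepsilon z/t$. No column of $S^*\setminus H$ costs more than this one, and (2) follows.

The algorithm examines $X=X_r\cap H$. By Lemma 1(b), the corresponding set $R$ is covered by $Y_{r+1}$. By Lemma 1(a), (1), and (2), the resulting cost is at most

$$c(S^*\setminus X_r)+c(X_r\setminus H)+c(Y_{r+1})\le z-c(Y_r)+\varepsilon z+c(Y_{r+1})\le\Bigl(1+\frac1k+\varepsilon\Bigr)z.$$

We now estimate the time. Every set $R$ has at most $p+dt\le2pd^{\lambda(k)}$ rows. The minimum cost $F(Z)$ of covering $Z\subseteq R$ satisfies the standard recurrence

$$F(\varnothing)=0,\qquad F(Z)=\min_{j:\,A'_j\cap Z\ne\varnothing}\{c_j+F(Z\setminus A'_j)\},$$

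where $A'_j$ is the set of rows covered by column $j$. A cheapest cover of $R$ is therefore found in time $2^{p+dt}$ times a polynomial.

If $t>0$, then $p\le t\le pd^{\lambda(k)}$ and $t\le L\le3t/\varepsilon$. The number of families $X$ is at most $(eL/t)^t\le(9/\varepsilon)^t$. Multiplying the two estimates gives the stated time.

If $t=0$, that is, for removal type with $k=1$, only $X=\varnothing$ is examined. Then $|R|\le p$ and the left side of (2) is zero, which proves the last assertion. ∎

**COROLLARY 1.** Let $d$ be fixed, and consider instances of either type.

(a) For $\varepsilon\in(0,1]$, the ratio $1+\varepsilon$ is attained in time $2^{p\,d^{O(1/\varepsilon)}}$ times a fixed polynomial. In particular, there is a polynomial time approximation scheme for $p=O(\log n)$.

(b) For fixed $p$, the ratio $1+(2+o(1))\ln d/\ln\ln n$ is attained in polynomial time.

**Proof.** For (a), apply Theorem 1 with $k=\lceil2/\varepsilon\rceil$ and accuracy $\varepsilon/2$. For (b), let $n$ be large, take the largest $k$ with $d^{2k}\le\log n/\ln\log n$, and use accuracy $1/k^2$. Then $k=(1-o(1))\ln\ln n/(2\ln d)$ and $pd^{2k}\log(36k^2)=O(\log n)$. ∎

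## LOWER BOUNDS FOR REOPTIMIZATION OF THE SET COVERING PROBLEM

We begin with a form of the reduction of [12] in which a cheap family covers few blocks of rows completely.

**LEMMA 2.** For every rational $\gamma\in(0,1)$, there are a constant integer $w$ and a polynomial reduction from a 3-CNF formula with $M$ clauses to a feasible covering instance $I_0$ with the following properties. Its rows are divided into $E\le M^{1+o(1)}$ blocks of at most $w$ rows. It has $O(E)$ columns, each with at most $w$ ones. Moreover:

(a) if the formula is satisfiable, $I_0$ has a cover of cost $\gamma$;

(b) otherwise, every family of cost at most 1 completely covers at most $\gamma E$ blocks.

**Proof.** Apply Fact 1 with $\eta=\gamma^5/8$, and let $E$ be the number of edges. For each $v\in V_i$ and $a\in\Sigma_i$, introduce a column $(v,a)$ of cost $\gamma/(2|V_i|)$. For each edge $uv$, with $u\in V_1$, introduce a block of rows $(uv,Z)$, one for each $Z\subseteq\Sigma_2$. The row $(uv,Z)$ is covered by the columns $(u,a)$ with $\pi_{uv}(a)\in Z$ and the columns $(v,b)$ with $b\notin Z$. Every row is covered by some column. The size bounds hold because degrees and alphabets are bounded.

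The columns of a labeling that satisfies all edges cover all rows and have total cost $\gamma$. This proves (a).

For (b), take a family of cost at most 1, and let $L_v$ be the set of labels it selects at $v$. By biregularity, the average of $|L_u|+|L_v|$ over the edges is at most $2/\gamma$. Hence at most $\gamma E/2$ edges have $|L_u|+|L_v|>4/\gamma^2$.

Consider any other edge $uv$ whose block is completely covered. Since the row $(uv,L_v)$ is covered, $\pi_{uv}(a)\in L_v$ for some $a\in L_u$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. The edge is then satisfied with probability at least $1/(|L_u||L_v|)\ge\gamma^4/4$. By Fact 1, there are at most $4\eta E/\gamma^4=\gamma E/2$ such edges. Adding the two bounds proves (b). ∎

**LEMMA 3.** Let $I_0$ be as in Lemma 2, let $k\ge1$, and let $d>w$. In time polynomial in $M$ and $k$, one can construct instances $I^-$ and $I^+$ with $O(kE)$ rows and columns, and with at most $d$ ones in each column, such that:

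(a) $I^+$ is obtained from $I^-$ by adding a set $Q$ of at most $\lceil2wE/(d-1)^{2k}\rceil$ rows;

(b) an optimal cover of $I^-$ is known;

(c) the optimum of $I^+$ is at most $k+\gamma$ if the formula is satisfiable, and at least $k+1-\gamma$ otherwise.

**Proof.** We build a rooted forest with levels $1,\dots,2k$. Put $g=\lfloor(d-1)/w\rfloor\ge(d-1)/(2w)$. Divide the blocks of $I_0$ into $\lceil E/g\rceil$ nonempty groups of at most $g$ blocks. These groups are the leaves and form level $2k$. To obtain each preceding level, divide the current nodes into as few groups of size at most $d-1$ as possible, and give each group a parent. The number of roots is

$$\Bigl\lceil\frac{E}{g(d-1)^{2k-1}}\Bigr\rceil\le\Bigl\lceil\frac{2wE}{(d-1)^{2k}}\Bigr\rceil.$$

To obtain $I^-$ from $I_0$, we

— add a column for each node, whose cost is the number of blocks below that node divided by $E$;

— let each leaf column cover all rows of its blocks;

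— add a row for each parent–child pair, covered only by the columns of these two nodes.

To obtain $I^+$, add one more row for each root, covered only by that root. These rows form $Q$. Statement (a) and the size bounds follow from the construction.

Each level has total cost 1. More generally, choose a block uniformly at random and consider the path of $2k$ nodes from its root to its leaf. The cost of any family of node columns equals the expected number of its nodes on this path.

A cover of $I^-$ contains at least one of any two consecutive nodes of the path. The pairs of levels $(1,2),\dots,(2k-1,2k)$ show that it contains at least $k$ nodes of the path. If it contains both ends, the pairs $(2,3),\dots,(2k-2,2k-1)$ show that it contains at least $k+1$.

Consequently, the node columns of every cover of $I^-$ cost at least $k$. The even levels form a cover of cost $k$, which proves (b).

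If the formula is satisfiable, the odd levels together with the cover from Lemma 2(a) cover $I^+$ at cost $k+\gamma$.

Suppose that it is unsatisfiable, and consider any cover of $I^+$. It contains all roots. If its columns from $I_0$ cost more than 1, its total cost exceeds $k+1$. Otherwise, by Lemma 2(b), these columns fail to cover at least $(1-\gamma)E$ blocks completely. The leaf of each such block must belong to the cover. Thus both ends of the random path are selected with probability at least $1-\gamma$, and the cost is at least $k+1-\gamma$. ∎

In what follows, $p=p(n)$, $d=d(n)$, and $k=k(n)$ are positive integer functions computable in time polynomial in $n$. Conditions on them are required for all sufficiently large $n$. The next theorem shows that beating $1+1/k$ needs essentially the condition under which Theorem 1 reaches $1+1/(k+1)$.

**THEOREM 2.** Assume SH. For every $\varepsilon\in(0,1)$, there is $d_0$ with the following property. If $d\ge d_0$, $k\le\log n$, and

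$$p\,(d-1)^{\lambda(k+1)}\ge(\log n)^{1+\delta}\tag{3}$$

for some fixed $\delta>0$, then no polynomial reoptimization algorithm has ratio $1+(1-\varepsilon)/k$ on instances with parameters $p,d$. For removal type, this holds even if the change consists of removing elements from one set. For general type, it holds even if the change consists of inserting elements into one set.

**Proof.** Fix a rational $\gamma\in(0,\varepsilon/3]$, take $w$ from Lemma 2, and put $d_0=w+1$. Choose a rational $\delta'\in(0,1)$ with $(1-\delta')(1+\delta)>1$. Given a formula with $M$ clauses, put

$$n=2^{\lceil M^{1-\delta'}\rceil}.\tag{4}$$

For large $M$, we have $2wE\le(\log n)^{1+\delta}$. Apply Lemma 3 with $d(n)$ and $k(n)$, and let $S$ be the known optimal cover of $I^-$. By (3), $|Q|\le p$ for removal type and $|Q|\le pd$ for general type.

For removal, let $A'$ be the matrix of $I^+$. Obtain $A$ by making one column of $S$ cover all rows of $Q$. Then $S$ covers $A$. It is optimal because every cover of $A$ covers $I^-$.

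For insertion, divide $Q$ into at most $p$ groups of at most $d$ rows. For each group, add to $I^+$ a new row and a new column of cost $k+1$. This column covers the group and the new row, and no other column covers that row. Call the resulting matrix $A$. Every cover of $A$ contains all new columns, and these cover no row of $I^-$. Hence $S$ together with the new columns is optimal. Obtain $A'$ by inserting all new rows into one root column. Every cover of $I^+$ now covers $A'$. Conversely, a cover of $A'$ either contains a column of cost $k+1$ or is a cover of $I^+$.

In both cases, we have an instance with parameters $p,d$ whose new optimum is at most $k+\gamma$ or at least $k+1-\gamma$, according to whether the formula is satisfiable. It has $O(kE)$ rows and columns, which is less than $n$ for large $M$. Add zero columns of cost 1 until there are exactly $n$ columns. Since

$$\frac{k+1-\gamma}{k+\gamma}\ge1+\frac{1-2\gamma}{k(1+\gamma)}>1+\frac{1-3\gamma}{k}\ge1+\frac{1-\varepsilon}{k},$$

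an algorithm with the stated ratio distinguishes the two cases. The whole procedure takes time $n^{O(1)}=2^{O(M^{1-\delta'})}$, contrary to SH. ∎

The last theorem treats larger sets and more numerous changes. Lower bounds for unrestricted set sizes go back to [3]. The gadgets for (b) and (c) adapt those of [9, Lemmas 4 and 16].

**THEOREM 3.** Let $\varepsilon>0$ and $\rho\ge1$ be constants.

(a) Unless $P=NP$, no polynomial algorithm has ratio $2-\varepsilon$ for removing one element from a set, or for adding one row, when set sizes are unrestricted.

(b) Unless $P=NP$, no polynomial algorithm has ratio $(1-\varepsilon)\ln m$ for inserting one element (or two elements) into a set, or for removing $m-1$ elements from a set, when set sizes are unrestricted.

(c) Under SH, there is $d_0=d_0(\rho)$ such that no polynomial algorithm has ratio $\rho$ if $d\ge d_0$ and $pd^{\lambda(1)}\ge(\log n)^{1+\delta}$ for some fixed $\delta>0$. For general type, insertions suffice.

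**Proof.** For (a), apply Lemma 3 with $k=1$ and $(d-1)^2\ge2wE$, so that $|Q|=1$. The passage from $I^-$ to $I^+$ adds one row, and the removal construction in Theorem 2 removes one element. Without the padding, both reductions are polynomial. Their gap $(2-\gamma)/(1+\gamma)$ exceeds $2-\varepsilon$ for small $\gamma$.

For (b) and (c), let $I$ be a feasible covering instance and let $\eta>0$ be rational. We use two constructions.

Suppose first that $I$ has at most $p$ rows. Add one row and a column of cost $\eta$ that covers every row and is the only column covering the added row. This column alone is an optimal cover. Now remove all rows of $I$ from it.

Suppose next that $I$ has at most $pd$ rows and at most $d$ ones per column. Add a zero column of cost $\eta$, and let $C$ be the total cost of all columns so far. Divide the rows into at most $p$ groups of size at most $d$. For each group, add a column of cost $C$ covering the group and one new row that no other column covers. These columns are forced and form an optimal cover. Now insert the new rows into the column of cost $\eta$.

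In both constructions, the new optimum is $\mathrm{opt}(I)+\eta$, and any new cover yields a cover of $I$ of no greater cost. (If it uses a column of cost $C$, take all columns of $I$.)

Statement (b) follows from Fact 2 by taking $\eta$ small and using one or two groups for insertion.

For (c), take $I=I_0$ from Lemma 2 with $\eta=\gamma<1/(2\rho)$, put $d_0=w+1$, and pad to $n$ columns as in (4). For large $M$, the instance $I_0$ has at most $wE\le pd^{\lambda(1)}$ rows, so the appropriate construction applies. The new optimum is at most $2\gamma$ for a satisfiable formula and greater than 1 otherwise. An algorithm with ratio $\rho$ would therefore contradict SH. ∎

Part (a) closes the gap between $3/2$ and 2 left in [9] for an optimal old solution.

**COROLLARY 2.** Assume SH. Let $\alpha>0$ and $\beta\ge0$ be rational, and put $d=\lceil(\log n)^\alpha\rceil$ and $p=\lceil(\log n)^\beta\rceil$. Let $k\ge1$ be the largest integer with

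$$\beta+\alpha\lambda(k)\le1.$$

Then the infimum of the constant reoptimization ratios attainable in polynomial time is exactly $1+1/k$. If there is no such $k$, no constant ratio is attainable.

**Proof.** We have $pd^{\lambda(k)}=O(\log n)$, so Theorem 1 gives the upper bound. Since $\beta+\alpha\lambda(k+1)>1$ and $d\to\infty$, Theorem 2 applies for every $\varepsilon$. If no $k$ exists, then $\beta+\alpha\lambda(1)>1$, and Theorem 3(c) applies for every $\rho$. ∎

**COROLLARY 3.** Assume SH. For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $d$, no polynomial algorithm has ratio $1+(2-\varepsilon)\ln d/\ln\ln n$ for inserting or removing one element. Thus the constant 2 in Corollary 1(b) is asymptotically optimal as $d$ grows.

**Proof.** Fix a small rational $\delta>0$. Apply Theorem 2 with accuracy $\delta$, with $p=1$, and with the least $k$ such that $(d-1)^{2k}\ge\lceil\log n\rceil^{1+\delta}$. It excludes the ratio

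$$1+\frac{1-\delta}{k}=1+\Bigl(\frac{2(1-\delta)}{1+\delta}-o(1)\Bigr)\frac{\ln(d-1)}{\ln\ln n}.$$

For small $\delta$ and large $d$, this exceeds the stated ratio for all large $n$. ∎
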